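\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{What must a program tell its paging algorithm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Peserico and Scquizzato showed that no online paging algorithm is competitive once newly computed pages are spared their cold miss, and asked for a simple model of the help that paging needs from programs. We show that one number per page suffices: the probability, given the information currently available, that the page will ever be requested again. Take any random request sequence of finite expected length, and any \emph{causal} algorithm with memory $h$, meaning one that knows the distribution and uses all the available information. A variant of LRU with memory $k\geq h$, told only these probabilities, incurs in expectation at most $\rho=\frac{k}{k-h+1}$ times as many faults. A randomized variant achieves $O(\log(1+\rho))$. These are the classical ratios, now obtained without cold misses, and they are optimal for algorithms told nothing more (the second up to a constant).

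The probabilities need not be known to anyone. Suppose pages carry one of $d$ labels that determine them within a constant factor. Then an algorithm never told what the labels mean is $O(1)$-competitive against causal algorithms with half its memory, up to an additive $O(kd\log n)$ on $n$ requests. Conversely, already for independent one-page jobs, hints that allow a constant ratio with constant resource augmentation must determine the probabilities within a constant factor. Finally, if every page is either declared dead or has probability at least $\delta$, then LRU that evicts dead pages first is competitive against the offline optimum as soon as $\delta k>h-1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This work rebuilds the competitive analysis of paging in the zero-in model of Peserico and Scquizzato~\cite{PS}, by identifying what a paging algorithm has to be told about the program it serves. Section~\ref{sec:paging} reviews their negative result, the questions it raises, and related work. Section~\ref{sec:causal} defines the \emph{forecast} of a page, i.e.\ its current probability of reuse, and our benchmark: the \emph{causal} algorithms, which may use all the information on which forecasts are based. Sections~\ref{sec:det} and~\ref{sec:rand} show that forecasts alone yield against this benchmark the classical deterministic and randomized ratios, whatever the distribution of the requests. Section~\ref{sec:labels} replaces forecasts with uninterpreted labels, assuming that pages with the same label have comparable forecasts; the price is twice the memory, a constant factor, and an additive term logarithmic in the number of requests. Section~\ref{sec:necessary} proves, on a very simple family of programs, that no coarser hint will do. Section~\ref{sec:robust} covers inaccurate forecasts and other cost models. Section~\ref{sec:offline} returns to the offline optimum and to the Ideal Cache, for programs whose nonzero forecasts are bounded away from zero. Section~\ref{sec:end} concludes.

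\section{Paging with and without cold misses}
\label{sec:paging}
A paging algorithm serves a sequence $\sigma=p_1,\dots,p_n$ of page requests with an initially empty memory of $k$ pages. Page $p_t$ must be in memory at time $t$, and each page brought into memory costs one \emph{fault}. We compare it with an algorithm that has memory $h\leq k$, and write throughout
\[
\rho=\frac{k}{k-h+1}.
\]
Against the offline optimum, the best competitive ratio is $\rho$ for deterministic online algorithms, attained by LRU~\cite{ST}, and $\Theta(\log(1+\rho))$ for randomized ones~\cite{marking,Young91}. Both lower bounds hold for sequences over a fixed set of $O(k)$ pages.

In \emph{zero-in paging}~\cite{PS} the first load of each page in a set $Z$ is free, because those pages are produced by the processor. Peserico and Scquizzato prove that no online algorithm then has a bounded ratio, however large $k/h$ is. In their example a beam search creates many pages and returns to a few, and only the offline optimum knows which. They conclude that the classical guarantees look like an artifact of charging cold misses. They ask how this negative result can be mitigated under correct accounting, and what remains of the Ideal Cache model. As perhaps their main open question, they ask for a simple model of the assistance that programmers and compilers give to paging.

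Several lines of earlier work are related. One bit of advice per request makes paging optimal~\cite{advice}, but that bit encodes an optimal solution for a given memory size and the entire workload. Paging with predictions~\cite{LV,succinct} charges cold misses and relies on the classical guarantees as a fallback. The best online algorithm was used as a benchmark by Karlin, Phillips and Raghavan~\cite{KPR} and by Lund, Phillips and Reingold~\cite{LPR}. The dominating distribution algorithm of the latter uses, for every pair of pages, the probability that one returns before the other, and its ratio for $h=k$ is now known to be $2$~\cite{PV,Vakilian}. These results charge first accesses too. A multiplicative guarantee on the total cost need not survive their subtraction, since the benchmark may then pay nothing.

Our algorithms descend from those for weighted paging: Young's GreedyDual~\cite{Young94} and the primal-dual algorithm of Bansal, Buchbinder and Naor~\cite{BBN}. Even, Medina and Rawitz~\cite{EMR} let the cost of a page change when it is requested. Levy, Touitou and Rosenberg~\cite{LTR} learn fixed unknown weights from independent samples, with an additive term that grows as $\sqrt n$. In our setting the expected cost of an eviction changes between requests, costs are arbitrarily correlated, and a page that is never requested again gives no feedback. Predicting which pages are dead is a well-known heuristic in computer architecture~\cite{deadblock,SHiP}, and Blelloch and Harper~\cite{BH} give a cost model for functional programs in which short-lived data are free.

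\section{Causal zero-in paging}
\label{sec:causal}
A running program knows more than its past requests and usually less than its future ones. We let this knowledge be arbitrary.

\begin{definition}
A \emph{source} is a random sequence $p_1,\dots,p_n$, with $n\geq1$ and $\E n<\infty$, together with a filtration $\F_1\subseteq\F_2\subseteq\cdots$ such that $\F_t$ determines whether $n\geq t$ and, if so, $p_t$. An algorithm $B$ is \emph{causal} for the source if its memory contents $B_t$ after serving $p_t$ are $\F_t$-measurable.
\end{definition}

For example, $\F_t$ may contain the code of the program, all the input it has read, and all the values it has computed. We assume no independence, stationarity or locality. A causal algorithm may be designed for the source, with unlimited computation. It may also toss private coins, since our bounds hold for every outcome of those. A fixed sequence is a source, and for it every offline algorithm is causal. Worst-case analysis is thus a special case.

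Request $i$ is \emph{open} at time $t$ if $i\leq t\leq n$ and $p_i\notin\{p_{i+1},\dots,p_t\}$. The next request for $p_i$, if there is one, \emph{closes} it. Each page seen so far has exactly one open request, and we often identify the two. Request $i$ is \emph{live} if it is eventually closed; we then write $L_i=1$, and otherwise $L_i=0$.

\begin{definition}
The \emph{forecast} of a request $i$ open at time $t$ is $\pi_t(i)=\E[L_i\mid\F_t]$.
\end{definition}

A forecast does not say when a page will return, or whether it will return before another. It does not depend on the memory size. A program that frees a page announces the forecast $0$. We count only faults, and not the cost of producing hints or of an algorithm's bookkeeping.

Say that $B$ \emph{drops} request $i$ if $p_i\notin B_t$ at some time $t$ when $i$ is open, and let $c_B$ be the number of live requests it drops. Each of them forces a distinct reload. Hence the zero-in cost of $B$ is at least $c_B$ plus the number of distinct requested pages outside $Z$. Equality holds if $B$ only ever loads the requested page, as all our algorithms do. The second term is the same for all algorithms, so we discard it and call $c_B$ the cost of $B$. Every competitive guarantee below then holds for \emph{every} zero-in set $Z$.

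From now on $B$ denotes an algorithm with memory $h$, and $D_t$ the set of requests open at time $t$ whose page is not in $B_t$. Forecasts enter our upper bounds only through the following lemma.

\begin{lemma}
\label{lem:exchange}
Let $a_t(i)\geq0$ be $\F_t$-measurable, and zero unless $i$ is open at time $t$. Then
\begin{equation}
\label{eqn:exchange}
\E\sum_{t,i}a_t(i)L_i=\E\sum_{t,i}a_t(i)\pi_t(i).
\end{equation}
If moreover $B$ is causal and, for a constant $\Lambda$, always $\sum_t a_t(i)\leq\Lambda$ for all $i$, then
\begin{equation}
\label{eqn:dual}
\E\sum_t\sum_{i\in D_t}a_t(i)\pi_t(i)\leq\Lambda\,\E c_B.
\end{equation}
\end{lemma}
\begin{proof}
For~\eqref{eqn:exchange}, condition each term on $\F_t$; all terms are nonnegative, so sums and expectations commute. If $B$ is causal we may apply~\eqref{eqn:exchange} to $a_t(i)\mathbf 1[i\in D_t]$. The left side of~\eqref{eqn:dual} becomes $\E\sum_iL_i\sum_{t:\,i\in D_t}a_t(i)$. Only live requests dropped by $B$ contribute to this sum, and each contributes at most $\Lambda$.
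\end{proof}

\section{Deterministic paging with forecasts}
\label{sec:det}
Evicting request $i$ at time $t$ costs $\pi_t(i)$ in expectation, which suggests treating forecasts as weights. GreedyDual~\cite{Young94} charges all pages in memory the same rent, and evicts a page when its rent reaches its weight. But consider a forecast that starts at $\theta$ and then doubles or vanishes on successive fair coin tosses. By staying just ahead of the rent, it can make its page pay expected rent of order $\theta\log(1/\theta)$, while dropping the page at once costs $\theta$. We therefore divide each payment by the forecast in force \emph{when it is made}.

Our algorithm AGE receives $\F_t$-measurable estimates $q_t(i)\geq0$ of the forecasts of the pages in its memory. Every request has an \emph{age}, initially $0$. Suppose that $p_t$ is not in memory and memory is full, and let $S_t$ be the $k$ open requests in memory.
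\begin{enumerate}
\item If some $i\in S_t$ has $q_t(i)=0$, evict it.
\item Otherwise run a clock, with every $i\in S_t$ ageing at rate $1/q_t(i)$, until some age equals $1$. Evict the least recent request of age $1$.
\end{enumerate}
If all estimates are $1$, AGE is LRU. If estimates do not change over time, it is GreedyDual.

Let $\Delta_t$ be the amount by which the clock advances at time $t$, and $a_t(i)$ the age that $i$ acquires then; both are $0$ if the clock does not run. Each $i\in S_t$ pays \emph{rent} $\Delta_t=a_t(i)q_t(i)$. The total rent is
\[
R=\sum_{t,i}a_t(i)q_t(i)=k\sum_t\Delta_t .
\]
Note that $\sum_ta_t(i)\leq1$ for every $i$. We compare both algorithms with $R$.

\begin{lemma}
\label{lem:rentpays}
If always $q_t(i)\geq\pi_t(i)$, then $\E c_{AGE}\leq\E R$.
\end{lemma}
\begin{proof}
Apply~\eqref{eqn:exchange} to the indicator that the first rule evicts $i$ at time $t$. Such a request has forecast $0$, so these evictions have expected cost $0$. Every other dropped request has total age $1$. Hence
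\[
\E c_{AGE}\leq\E\sum_{t,i}a_t(i)L_i=\E\sum_{t,i}a_t(i)\pi_t(i)\leq\E R.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:rentcheap}
If always $q_t(i)\leq\gamma\pi_t(i)+\epsilon$, and $B$ is causal, then $\E R\leq\rho\,(\gamma\,\E c_B+\epsilon\,\E n)$.
\end{lemma}
\begin{proof}
When the clock runs, $B_t$ contains $p_t$, which is not a page of $S_t$. So at least $k-h+1$ of the $k$ requests in $S_t$ belong to $D_t$, and they pay at least a fraction $1/\rho$ of the rent. Therefore
\[
\frac R\rho\leq\sum_t\sum_{i\in D_t}a_t(i)q_t(i)\leq\gamma\sum_t\sum_{i\in D_t}a_t(i)\pi_t(i)+\epsilon n .
\]
Take expectations and apply~\eqref{eqn:dual} with $\Lambda=1$.
\end{proof}

Together, the two lemmas prove our first result.

\begin{theorem}
\label{thm:det}
Let $\gamma\geq1$ and $\epsilon\geq0$, and suppose that always $\pi_t(i)\leq q_t(i)\leq\gamma\pi_t(i)+\epsilon$. For every source and every causal algorithm $B$ with memory $h$, AGE with memory $k\geq h$ satisfies
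\[
\E c_{AGE}\leq\frac{k}{k-h+1}\,\bigl(\gamma\,\E c_B+\epsilon\,\E n\bigr).
\]
In particular, with exact forecasts $\E c_{AGE}\leq\frac{k}{k-h+1}\,\E c_B$.
\end{theorem}

Thus everything a program knows beyond its forecasts is worth at most a factor $2$ in memory and a factor $2$ in faults. With exact forecasts there is no additive term: if some causal algorithm never reloads a page, then almost surely neither does AGE with the same memory.

Consider again the beam search of~\cite{PS}, with $m$ survivors per level and $m$ scratch pages. If survivors cannot be predicted before a level is complete, the lower bound of~\cite{PS} applies to all causal algorithms as well. Suppose instead that each node is scored when it is computed, and the best $m$ survive. A causal algorithm can then hold the parents, the scratch pages, the current node and the best $m$ nodes so far. So AGE with exact forecasts avoids all reloads with $3m+1$ pages, without knowing that it is serving a beam search.

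\section{Randomized paging with forecasts}
\label{sec:rand}
The same change of rates applies to the fractional algorithm of Bansal, Buchbinder and Naor~\cite{BBN}. Their rounding, however, balances classes of pages with similar weights, and our pages can change class any number of times. We use a rounding that ignores weights and controls each request separately.

We begin with the fractional algorithm. Let $\eta=1/\rho$ and $\Lambda=\ln(1+\rho)$. Each request $i$ has an age in $[0,\Lambda]$, initially $0$, and an evicted fraction $y(i)=\eta(e^{\mathrm{age}(i)}-1)\in[0,1]$. At time $t$, first set $y(i)=1$ permanently, regardless of age, for each open request $i\neq t$ with $\pi_t(i)=0$. Let $S$ denote the current set of open requests $i\neq t$ with $y(i)<1$. While $\sum_{i\in S}(1-y(i))>k-1$, run a clock and age each $i\in S$ at rate $1/\pi_t(i)$. This stops within clock time $\Lambda$. Afterwards the set $O_t$ of open requests satisfies
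\begin{equation}
\label{eqn:feasible}
y(t)=0\qquad\text{and}\qquad\sum_{i\in O_t}y(i)\geq|O_t|-k .
\end{equation}
Let $y^*(i)$ be the last value of $y(i)$.

\begin{lemma}
\label{lem:frac}
If $B$ is causal, then $\E\sum_iL_i\,y^*(i)\leq2\Lambda\,\E c_B$.
\end{lemma}
\begin{proof}
While the clock $r$ runs at time $t$, each $i\in S$ satisfies $\pi_t(i)\,dy(i)=(y(i)+\eta)\,dr$. The running condition gives $|S|\geq k$ and $\sum_{i\in S}y(i)\leq|S|-k+1\leq|S|-h+1$. Also $\eta|S|=|S|-(h-1)|S|/k\leq|S|-h+1$. Since $B_t$ contains $p_t$,
\[
\sum_{i\in S}(y(i)+\eta)\leq2(|S|-h+1)\leq2\,|S\cap D_t| .
\]
Let $b_t(i)$ and $a_t(i)$ be the increases at time $t$ of $y(i)$ and of the age of $i$. Request $i$ spends clock time $a_t(i)\pi_t(i)$ in $S$. Integrating, and noting that $y(i)$ jumps only when $\pi_t(i)=0$, we obtain
\[
\sum_ib_t(i)\pi_t(i)\leq2\sum_{i\in D_t}a_t(i)\pi_t(i).
\]
Sum over $t$ and take expectations. Then apply~\eqref{eqn:exchange} on the left and~\eqref{eqn:dual} on the right.
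\end{proof}

The rounding is easiest to state for abstract items. Independent sampling usually selects enough of them. We repair each shortage using the newest items, so that an item takes part in a repair only if the items older than it were unlucky. The set of older items can only shrink, so a long stay gives it no fresh chances to be unlucky.

\begin{lemma}
\label{lem:select}
Items $x$ with sizes $z(x)\in(0,1]$ arrive and depart in steps, following a fixed finite schedule that is revealed online. A randomized online rule can select present items, irrevocably, so that:
\begin{enumerate}
\item after each step at least $\lfloor W/4\rfloor$ present items are selected, where $W$ is the total size present;
\item each item $x$ is ever selected with probability at most $\frac52z(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the items by arrival, breaking ties in a fixed way. \emph{Mark} each arriving item $x$ independently with probability $z(x)$. After the arrivals and departures of a step, agents $1,2,\dots$ act in turn, and each may \emph{pick} an item using its own coins. An item is selected once it is marked or picked.

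A present item is \emph{taken} for agent $j$ if it is marked or has been picked by an agent numbered below $j$. Otherwise it is \emph{free} for $j$. An item that stops being free never becomes free again. Agent $j$ is \emph{called} if $W\geq4j$ and fewer than $j$ items are taken for it; otherwise it does nothing.

The agent keeps nondecreasing numbers $\mu(x)\leq z(x)$, initially $0$, whose sum $s$ over its free items is at most $1$. When it is called, its free items have total size at least $4j-(j-1)\geq1$. It scans them from newest to oldest, stopping as soon as the scanned set $Y$ has total size at least $1$. It then raises $\mu$ on $Y$ by amounts $u(x)$ that sum to $1-s$, in some deterministic way. This is possible because $\sum_{x\in Y}(z(x)-\mu(x))\geq1-s$. If no item it picked earlier is still free, it picks $x$ with probability $u(x)/(1-s)$.

Condition on the marks and on the coins of the agents below $j$. This fixes the calls of $j$, its free items and its numbers $\mu$. We claim that $j$ has always picked at most one currently free item, and has picked each $x$ with probability exactly $\mu(x)$. Indeed, if this holds before a call, then $j$ holds no free item with probability $1-s$. So it picks $x$ during the call with probability $u(x)$, and the claim persists. In particular, if $s=1$ no new pick is needed.

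After a call, $j$ therefore holds a free item. By induction on $j\leq W/4$, at least $j$ items are taken for agent $j+1$. This proves the first property.

For the second, the claim shows that $j$ ever picks $x$ with probability at most
\[
z(x)\cdot\Pr[x\in Y\text{ at some call of }j].
\]
At such a call, the free items newer than $x$ have total size below $1$, the taken items have total size at most $j-1$, and $z(x)\leq1$. So the present items older than $x$ have total size at least $4j-(j+1)\geq2j$, and at most $j-1$ of them are marked.

During the stay of $x$, the set of present older items only shrinks, and it depends only on the schedule. Let $X$ be the last of these sets with total size at least $2j$; if there is none, $x$ never enters $Y$. The event above implies that the number $V$ of marks in the fixed set $X$ is at most $j-1$. By Markov's inequality,
\[
\Pr[V\leq j-1]\leq2^{j-1}\,\E2^{-V}=2^{j-1}\prod_{x'\in X}\Bigl(1-\frac{z(x')}2\Bigr)\leq2^{j-1}e^{-j}.
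\]
Hence $x$ is selected with probability at most $z(x)\bigl(1+\sum_{j\geq1}2^{j-1}e^{-j}\bigr)=z(x)\bigl(1+\frac1{e-2}\bigr)<\frac52z(x)$.
\end{proof}

\begin{theorem}
\label{thm:rand}
For all $h\leq k$ there is a randomized algorithm RAND with memory $k$, seeing only the requests and their exact forecasts, such that for every source and every causal $B$ with memory $h$,
\[
\E c_{RAND}\leq80\ln\Bigl(1+\frac k{k-h+1}\Bigr)\,\E c_B .
\]
\end{theorem}
\begin{proof}
Fix the outcome of the source, which fixes the run of the fractional algorithm. After each step, give every open request with $y(i)>0$ the size $\min\{1,2^{\lceil\log_2(4y(i))\rceil}\}$. Create a new item whenever $i$ gets a new size. The item departs when that size changes or $i$ is closed. The items of $i$ have as sizes distinct powers of two, each at most $8y^*(i)$, so their total size is at most $16y^*(i)$.

Select all items of size $1$, and apply Lemma~\ref{lem:select} to the others. RAND evicts a page as soon as an item of its open request is selected, and reloads it only when it is requested.

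An open request has at most one present item, and if that item has size below $1$ then its size is at least $4y(i)$. So at least $\lfloor\sum_{i\in O_t}y(i)\rfloor$ open requests are out of memory at time $t$. By~\eqref{eqn:feasible} at most $k$ pages remain, and $p_t$ is among them. Request $i$ is dropped with probability at most $\frac52\cdot16y^*(i)$. Averaging over the source gives $\E c_{RAND}\leq40\,\E\sum_iL_iy^*(i)$, and Lemma~\ref{lem:frac} completes the proof.
\end{proof}

Neither theorem can be improved, because classical paging is the case where all forecasts are $1$.

\begin{theorem}
\label{thm:tight}
Suppose that ALG has memory $k$ and sees only the requests and their exact forecasts. Suppose also that $\E c_{ALG}\leq\beta\,\E c_B+\alpha$ for all sources and all causal $B$ with memory $h$, where $\alpha$ and $\beta$ depend only on $h$ and $k$. Then $\beta=\Omega(\log(1+\rho))$, and $\beta\geq\rho$ if ALG is deterministic.
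\end{theorem}
\begin{proof}
We may assume that ALG loads only requested pages. Feeding it forecasts all equal to $1$ turns it into an ordinary online algorithm. Let $P$ be a fixed set of $O(k)$ pages on which the classical lower bounds hold, and let $\sigma$ be any sequence over $P$. Follow $\sigma$ with one request for each page of $P$. The result is a source whose forecasts are all $1$ during $\sigma$, and for which offline algorithms are causal. Cold misses and the final requests change costs by at most $2|P|$. So the ordinary online algorithm is $\beta$-competitive on sequences over $P$ in the classical model, and the lower bounds recalled in Section~\ref{sec:paging} apply.
\end{proof}

\section{Paging with labels}
\label{sec:labels}
Few programs could state their forecasts. It is easier to sort pages into kinds, for example by allocation site or by whether a node is still in the beam. We now show that this is enough, provided that pages of the same kind have comparable forecasts.

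\begin{definition}
A \emph{labelling} gives each request $i$ open at time $t$ an $\F_t$-measurable label $\lambda_t(i)\in\{1,\dots,d\}$. For $\gamma\geq1$ and $\epsilon\geq0$, it is \emph{$(\gamma,\epsilon)$-faithful} if there are constants $f(1),\dots,f(d)$ such that always
\[
\pi_t(i)\leq f(\lambda_t(i))\leq\gamma\pi_t(i)+\epsilon .
\]
\end{definition}

For $0<\epsilon<1$, every source has a $(2,\epsilon)$-faithful labelling with $\lceil\log_2\frac1\epsilon\rceil+1$ labels: round each forecast up to the nearest of $\epsilon,2\epsilon,4\epsilon,\dots$

Our algorithm LEARN knows none of $f$, $\gamma$, $\epsilon$ and $h$. It cannot simply measure frequencies of reuse. A page that has not returned may still do so, and arbitrarily many pages may share the same fate. Instead it compares the rent paid under each label with the reuse observed so far. The feedback rule resembles the counters of SHiP~\cite{SHiP}.

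LEARN keeps an estimate for each label, initially $1$, and runs AGE with each request using the current estimate of its current label. The history of each label is divided into \emph{epochs}, during which its estimate is constant. Rent paid and age acquired by a request are attributed to the current epoch of its label. Each epoch also has a \emph{score}, initially $0$. When a request is closed, and before the clock runs for that step, the age it acquired in each still current epoch is added to the score of that epoch. This is done even if its page has been evicted. An epoch ends in one of two ways:
\begin{itemize}
\item it \emph{falls} as soon as its rent reaches $k$, and the estimate is halved;
\item it \emph{rises} as soon as its score is at least $8k$, and the estimate is doubled.
\end{itemize}
A new epoch then begins. If the clock was running, it continues with the new rates.

An epoch with estimate $1$ cannot rise, since its score is at most its rent. So all estimates are powers of two no larger than $1$, and no label rises more often than it falls. The total age is at most $n$, so the total rent satisfies $R\leq n$. Each fall uses up rent $k$, so the number $N$ of epochs, including the $d$ unfinished ones, satisfies
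\begin{equation}
\label{eqn:epochs}
N\leq 2R/k+d .
\end{equation}

The first lemma handles delayed feedback. If many live pages are still unaccounted for when an epoch ends, then $B$ must have dropped nearly all of them too.

\begin{lemma}
\label{lem:learncost}
If $k\geq2h$, then always $c_{LEARN}\leq c_B+18R+9kd$.
\end{lemma}
\begin{proof}
Let $K$ be the set of live requests that $B$ does not drop. Every request dropped by LEARN has total age $1$, so $c_{LEARN}$ is at most $c_B$ plus the total age acquired by $K$.

Consider the requests of $K$ that acquire age in a given epoch. Those closed while the epoch is current contribute that age to its score, which never exceeds $8k+1$. If the epoch never ends, there are no others. If it ends at time $t$, the others are open at time $t$, so their pages are distinct and lie in $B_t$. There are at most $h$ of them, and each has age at most $1$. Thus $K$ acquires age at most $8k+1+h\leq9k$ in each epoch. Now apply~\eqref{eqn:epochs}.
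\end{proof}

The second lemma shows that little rent is paid under estimates that are too large. It uses only first moments, so correlations do no harm.

\begin{lemma}
\label{lem:learnrent}
If $k\geq2h$, the labelling is $(\gamma,\epsilon)$-faithful, and $B$ is causal, then
\[
\E R\leq8(\gamma\,\E c_B+\epsilon\,\E n)+4kd\,\E\log_2(2n).
\]
\end{lemma}
\begin{proof}
Call an epoch of label $\lambda$ with estimate $q$ \emph{safe} if $q\geq f(\lambda)$, and \emph{high} if $q\geq2f(\lambda)$. Let $U$ be the number of safe epochs that rise, and $a'_t(i)$ the age that $i$ acquires at time $t$ in safe epochs. Scores consist of age acquired by live requests. In a safe epoch, each unit of age costs rent $q\geq\pi_t(i)$. So by~\eqref{eqn:exchange},
\begin{equation}
\label{eqn:rises}
8k\,\E U\leq\E\sum_{t,i}a'_t(i)L_i=\E\sum_{t,i}a'_t(i)\pi_t(i)\leq\E R .
\end{equation}

We next count high epochs. At most $d$ are unfinished, and at most $U$ rise. An epoch that falls from estimate $q$ contains total age $k/q\leq n$, so $q\geq k/n\geq2/n$. Each label therefore falls from at most $\log_2n$ distinct values. Between two successive falls of a label from the same high value $q$ there is a rise from $q/2$, and that rise is safe. Different such pairs of falls give different rises. So at most $d\log_2n+U$ high epochs fall.

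In total there are at most $2U+d\log_2(2n)$ high epochs, each with rent at most $k$. By~\eqref{eqn:rises}, their expected total rent is at most
\[
\tfrac14\,\E R+kd\,\E\log_2(2n).
\]

As in Lemma~\ref{lem:rentcheap}, requests in $D_t$ pay at least a fraction $\frac{k-h+1}k\geq\frac12$ of the rent at each time $t$. Outside high epochs, a unit of age costs rent less than $2f(\lambda_t(i))\leq2(\gamma\pi_t(i)+\epsilon)$. By~\eqref{eqn:dual}, the expected total rent these requests pay outside high epochs is at most $2(\gamma\,\E c_B+\epsilon\,\E n)$. Therefore
\[
\tfrac12\,\E R\leq\tfrac14\,\E R+kd\,\E\log_2(2n)+2(\gamma\,\E c_B+\epsilon\,\E n).
\]
Since $\E R\leq\E n<\infty$, we may rearrange.
\end{proof}

Substituting Lemma~\ref{lem:learnrent} into Lemma~\ref{lem:learncost} gives the following.

\begin{theorem}
\label{thm:labels}
For every source, every $(\gamma,\epsilon)$-faithful labelling with $d$ labels, and every causal algorithm $B$ with memory $h\leq k/2$, the deterministic algorithm LEARN with memory $k$ satisfies
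\[
\E c_{LEARN}\leq145\,(\gamma\,\E c_B+\epsilon\,\E n)+81\,kd\,\E\log_2(2n).
\]
\end{theorem}

So a single algorithm competes with every causal algorithm for every faithfully labelled program, however many states the program has. Unlike a classical additive constant, the last term grows with $n$, though only logarithmically.

The labels need not come from the program. The paging algorithm can compute its own, say from the recency and the number of accesses of each page. On every source for which those labels are faithful, Theorem~\ref{thm:labels} holds with no assistance at all.

\section{A necessary form of assistance}
\label{sec:necessary}
Could a different hint do as well while revealing less? An adviser who sees the whole workload can simply dictate the evictions. But a program does not usually know which other programs share its memory. Under this restriction, even the simplest programs must disclose their forecasts.

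A \emph{job} with parameter $\theta\in(0,1]$ requests a fresh page and is suspended. When resumed, it tosses an independent coin and requests the page once more with probability $\theta$. Before its suspension it gives a hint $\varphi(\theta)$, taken from an arbitrary set. The function $\varphi$ may depend on $h$ and $k$. Any fixed finite collection of jobs, with a fixed schedule, is a source.

\begin{theorem}
\label{thm:necessary}
Let $2\leq h\leq k$. Suppose that ALG has memory $k$, sees only requests and hints, and satisfies $\E c_{ALG}\leq\beta\,\E c_B+o(\E n)$, uniformly over all such sources and all causal $B$ with memory $h$. Then
\[
\varphi(\theta)=\varphi(\theta')\quad\Longrightarrow\quad\frac\theta{\theta'}\leq\frac{4\beta k}{h-1}.
\]
\end{theorem}
\begin{proof}
Consider $T$ rounds, each of which starts $2k$ jobs and then resumes them all. Independently for each round, give parameter $\theta$ to a uniformly random set of $h-1$ jobs, and $\theta'$ to the others. Each outcome of these choices is a source with $2kT\leq n\leq4kT$.

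For each such source, a causal algorithm can keep the pages of the $\theta$-jobs of the current round and use its last slot for all other pages. Its expected cost is at most $2k\theta'$ per round.

Once all the jobs of a round have started, at least $k$ of their pages are out of the memory of ALG. All hints are equal, so the set of those pages is independent of the choice made for that round. On average it includes at least $\frac{h-1}2$ pages of $\theta$-jobs, which cost at least $\frac{h-1}2\theta$ in expectation. Averaging the assumed guarantee over the choices gives $\frac{h-1}2\theta T\leq2\beta k\theta'T+o(T)$. Let $T\to\infty$.
\end{proof}

For constant $\beta$ and $k/h$, then, the hints of these jobs must determine their forecasts within a constant factor. This is the condition that Theorems~\ref{thm:det} and~\ref{thm:labels} show to be sufficient for arbitrary sources.

The proof also shows that hints must be revisable between requests. If each job learns its parameter just after its first request and cannot update its hint, the same argument applies to all pairs $\theta,\theta'$, and no $\beta$ is achievable.

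\section{A robust positive result}
\label{sec:robust}
Theorem~\ref{thm:det} already tolerates estimates that are wrong by a constant factor. In fact they need only be right on average. For any fixed sequence, any positive estimates and any $B$, even offline, we have $c_{AGE}\leq\sum_{t,i}a_t(i)L_i$ and $c_B\geq\sum_t\sum_{i\in D_t}a_t(i)L_i$. Combining these with the first inequality displayed in the proof of Lemma~\ref{lem:rentcheap} gives
\[
c_{AGE}\leq\rho\,c_B+\sum_{t,i}a_t(i)\bigl(L_i-q_t(i)\bigr)+\rho\sum_t\sum_{i\in D_t}a_t(i)\bigl(q_t(i)-L_i\bigr).
\]
No probability is involved here, and errors of opposite sign cancel. So $B$ can beat AGE by more than a factor $\rho$ only if the estimates, weighted by age, are too low overall or too high on the pages that $B$ evicts.

Under Full-Cost analysis, a request that does not fault costs $\epsilon\in(0,1)$, so $c$ faults give total cost $\epsilon n+(1-\epsilon)c$. Without assistance, the optimal deterministic ratio is $1+\frac{1-\epsilon}\epsilon\frac{h-1}k$~\cite[Theorem 4]{PS}. That lower bound also holds against causal algorithms, since fixed sequences are sources. Now round forecasts up to the nearest of $\epsilon,2\epsilon,4\epsilon,\dots$ Theorem~\ref{thm:det} with $\gamma=2$, together with $1+\rho\leq2\rho$, gives
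\[
\epsilon\,\E n+(1-\epsilon)\,\E c_{AGE}\leq2\rho\,\bigl(\epsilon\,\E n+(1-\epsilon)\,\E c_B\bigr).
\]
For $k=2h$ the ratio against causal algorithms is thus below $4$, whatever $\epsilon$ is. For $\epsilon=10^{-4}$, a rounded forecast fits in four bits.

The zero-out model of~\cite{PS} charges evictions separately. There, each dropped live request costs one eviction and one fault, and the final write of each output page is common to all algorithms. Our ratios are therefore unchanged.

Finally, let the capacities be $\F_t$-measurable quantities $k_t\geq h_t\geq1$ with $\frac{k_t}{k_t-h_t+1}\leq\rho$. Let AGE repeat its eviction rule, on the pages other than $p_t$, until fewer than $k_t$ of them remain. Whenever the clock runs, at least $k_t$ requests pay rent and at most $h_t-1$ of them are in $B_t$. So requests in $D_t$ still pay at least a fraction $1/\rho$ of the rent, and Theorem~\ref{thm:det} holds with ratio $\rho$.

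\section{The offline optimum and the Ideal Cache}
\label{sec:offline}
Forecasts also tell us when the original benchmark is within reach. Let a program \emph{release} pages, on the basis of $\F_t$, and only when their forecast is $0$. Let LRU$^-$ evict a released page if it holds one, and otherwise the least recently used page.

\begin{theorem}
\label{thm:offline}
Suppose that every unreleased page always has forecast at least $\delta$, and let OPT be the offline optimum with memory $h$. If $\delta k>h-1$, then LRU$^-$ with memory $k$ satisfies
\[
\E c_{LRU^-}\leq\frac k{\delta k-h+1}\,\E c_{OPT}.
\]
Conversely, let $h\geq2$ and let $\frac{h-1}\delta$ be an integer. If $\delta k<h-1$, there are such sources on which OPT has cost $0$ and every causal algorithm with memory $k$ has arbitrarily large expected cost.
\end{theorem}
\begin{proof}
LRU$^-$ is AGE with estimate $0$ for released pages and $1$ for the others. So Lemma~\ref{lem:rentpays} gives $\E c_{LRU^-}\leq k\,\E\sum_t\Delta_t$. Define $D_t$ from OPT. When the clock runs, every $i\in S_t$ is unreleased and acquires age $\Delta_t$, and at most $h-1$ of these requests lie outside $D_t$. Hence, for every outcome,
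\[
c_{OPT}\geq\sum_t\sum_{i\in D_t}a_t(i)L_i\geq\sum_{t,i}a_t(i)L_i-(h-1)\sum_t\Delta_t .
\]
The right side does not involve OPT. By~\eqref{eqn:exchange} its expectation is at least $(\delta k-h+1)\,\E\sum_t\Delta_t$, which proves the first claim.

For the converse we use a stripped-down version of the beam search of~\cite{PS}. Each round creates $M=\frac{h-1}\delta>k$ fresh pages. A uniformly random set of $h-1$ of them is then revealed, and each page in it is requested once more. All forecasts are $0$, $\delta$ or $1$, and pages are released when their forecast is $0$. OPT keeps the chosen pages and has cost $0$. A causal algorithm has dropped at least one page before the set is revealed, so its expected cost is at least $\delta$ per round.
\end{proof}

The resource augmentation needed to match clairvoyance is therefore about $1/\delta$. The lower bound of~\cite{PS} defeats every augmentation because the fraction of survivors can be arbitrarily small.

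The case $\delta=1$ covers every algorithm whose accesses are fixed by the size of its input, such as the matrix multiplication, transposition and FFT algorithms of~\cite{FLPR}. Suppose that such an algorithm declares each word dead as soon as it has no future access, and that a block is released once all its words are dead. The declarations depend on neither the cache size nor the block size. For all values of both, LRU$^-$ with twice the capacity then incurs at most twice the faults of the zero-in Ideal Cache. By Section~\ref{sec:robust}, this remains true when the capacity varies from request to request, as it does in the cache-adaptive setting~\cite{adaptive}. For data-dependent algorithms, Theorem~\ref{thm:det} lets AGE with exact forecasts match in the same way any bound proved with a causal replacement policy.

\section{Conclusions}
\label{sec:end}
The classical ratios of paging survive the removal of cold misses. They hold for every source against causal algorithms, provided that the paging algorithm is told how likely each page is to be used again. Up to an additive constant on a fixed set of pages, the Sleator--Tarjan theorem is the case in which all these probabilities are $1$, so that nothing needs to be told.

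This gives an answer to the question of Peserico and Scquizzato about assistance. A program should keep apart pages with very different chances of reuse, and should say so when those chances change. Theorem~\ref{thm:labels} shows that this suffices, even if the program never computes a probability. Theorem~\ref{thm:necessary} shows that independent programs cannot in general say less.

We do not know whether the additive term of Theorem~\ref{thm:labels} must grow with $n$, or whether labels alone can achieve the ratios of Theorems~\ref{thm:det} and~\ref{thm:rand}, up to constants, when $k$ is close to $h$. Whether the labels available in real systems are faithful with a small $\gamma$ is an empirical question.

\end{document}
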